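# PAY FOR THE SHORTFALL: STABLE-EPISODE OPTIMALITY FROM ONE VARIANCE BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A batch of diagnostic tests can miss its confidence target and still be cheap to complete. We use this observation to give a short proof of the stable-episode optimality theorem of Anonymous (2027), which identifies the leading cost of choosing an action after evidence has been retained. The original proof uses three exponential tail estimates for achievability and a separate relative-entropy argument for the converse. Here one variance bound serves both directions. The proof is self-contained and covers the original policy under the original assumptions. It also shows that the policy's allocation slack can be set to zero.

## 1 INTRODUCTION

A test that fails its first check has not wasted its observations. If its evidence falls short by $z$, about $z$ further rounds of testing should make up the difference, up to a constant factor. It is therefore enough to control the size of the shortfall, however often one occurs.

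Anonymous (2027), hereafter *the source paper*, studies an interface that carries a belief across a change and then buys observations until it can act with error at most $\delta$. Its main result, Theorem 2, states that the optimal additional cost is asymptotically $\log(1/\delta)$ times the value of a linear program. The attaining policy runs a pilot, buys a batch, and falls back on uniform testing. The proof shows separately that the pilot is rarely wrong, that the batch rarely fails, and that the fallback has a summable tail.

We use two facts instead. A *top-up inequality* says that a shortfall $z$ in the linear program can be repaired at cost $O(z)$. A *variance bound* says that observed log likelihood ratios differ from the information purchased by about the square root of the cost. The first compares realized cost with the linear program on each sample path. The second makes the error in that comparison negligible.

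## 2 RELATED WORK

Sequential design begins with Chernoff (1959), and the use of a pilot followed by a fixed design is due to Kiefer and Sacks (1963). Later work treats priors and unequal costs (Naghshvar and Javidi, 2013; Nitinawarat and Veeravalli, 2013). Achievability is usually proved through concentration and tail estimates (Chernoff, 1959; Garivier and Kaufmann, 2016), including in recent variants (Vershinin et al., 2025; Sandoval et al., 2026). The usual converse combines a stopped chain rule with data processing (Kaufmann et al., 2016; Balsubramani, 2026). The theorem and policy considered here belong to the source paper. So does the top-up observation, which it uses to prove continuity of the program.

Our ingredients are classical. The variance bound is a form of Wald's second identity (Chow et al., 1965). Chernoff's converse already pairs a change of measure with a second-moment bound on the same martingale, and ours is a compressed version of that idea. Truncating a stopping time and looking back one step is the standard proof of the elementary renewal theorem, and Lorden (1970) closes a related argument with a quadratic inequality. Farrell (1964) treats first passage of uncontrolled vector walks, and Li et al. (2026) give a martingale analysis of costly sensing with two hypotheses. Our contribution is to make the converse's variance bound carry the whole achievability proof as well.

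## 3 MODEL: PROTOCOLS, PRIORS, AND THE PRICE OF INFORMATION

The state lies in a set $\mathcal H$ of finite size $H$ and stays fixed during diagnosis. State $i$ calls for action $a^\star(i)$, and $\mathrm{Alt}(i)=\{j:a^\star(j)\ne a^\star(i)\}$. We assume at least two actions occur, since otherwise the cost and the coefficient below are both zero.

**Protocols.** Each $\sigma$ in a finite library $\Sigma$ costs $c_\sigma>0$. In state $i$, running it produces a fresh draw from $P_i^\sigma$, whose finite support does not depend on $i$. Write $d_\sigma(i,j)=D_{\rm KL}(P_i^\sigma\|P_j^\sigma)$, and let $B$ bound all single-outcome log likelihood ratios in absolute value.

As in the source paper, states with identical laws are assumed to share an action and are merged. A *cycle* runs every protocol once. It costs $\bar c=\sum_\sigma c_\sigma$ and supplies divergence at least
$$\gamma=\min_{i\ne j}\sum_\sigma d_\sigma(i,j)>0.$$

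**Retained evidence.** We condition throughout on the retained evidence, which enters only through a full-support belief $\pi=\pi_\delta$. Put $L=\log(1/\delta)$ and fix the state $h$ under analysis. The source paper's hypotheses, as $\delta\downarrow0$, are
$$\pi_\delta(h)\ge p_0>0,\qquad -\log\pi_\delta(j)/L\to\kappa(j)<\infty\quad(j\in\mathcal H).\tag{1}$$

A policy uses past outcomes and an independent random seed to choose protocols, stop, and return an action $\widehat a$. Its total cost is $C$. It is *Bayes-$\delta$-correct* if it stops almost surely and
$$\sum_i\pi(i)\,\mathbb P_i(\widehat a\ne a^\star(i))\le\delta.\tag{2}$$

**The price of a target.** For a real vector $b$, define
$$F_i(b)=\min_{x\ge0}\Big\{\sum_\sigma c_\sigma x_\sigma:\ \sum_\sigma x_\sigma d_\sigma(i,j)\ge b_j\ \ \forall j\in\mathrm{Alt}(i)\Big\}.$$
This function is positively homogeneous, and $F_i(b)=F_i([b]_+)$. The source paper's coefficient is therefore $V_h(\kappa)=F_h(1-\kappa)$. Adding $z/\gamma$ to every coordinate of a feasible $x$ gives the **top-up inequality**: for $z\ge0$,
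$$b_j\le b'_j+z\ \ \forall j\in\mathrm{Alt}(i)\quad\Longrightarrow\quad F_i(b)\le F_i(b')+\bar c z/\gamma.\tag{3}$$

## 4 HOW FAR CAN COST BE FROM THE LINEAR PROGRAM?

We compare every cost with
$$F^\star=F_h(r),\qquad r_j=\log\frac{\pi(j)}{\delta}\le L.$$
By (1), $r_j=L(1-\kappa(j))+o(L)$. Homogeneity and (3), applied in both directions, give
$$F^\star=LV_h(\kappa)+o(L).\tag{4}$$
Below, $O(\cdot)$ bounds hold for all sufficiently small $\delta$. Their constants are deterministic and depend only on the model, $p_0$, and $\kappa$.

### 4.1 ONE BOUND ON THE NOISE

Let $(\sigma_k,Y_k)$ be the $k$th protocol and outcome. After $t$ protocols, the evidence observed against $j$, the information purchased against $j$, and their largest discrepancy are
$$\Lambda_j(t)=\sum_{k\le t}\log\frac{P_h^{\sigma_k}(Y_k)}{P_j^{\sigma_k}(Y_k)},\qquad D_j(t)=\sum_{k\le t}d_{\sigma_k}(h,j),\qquad \Delta(t)=\max_{j\in\mathcal H}|\Lambda_j(t)-D_j(t)|.$$
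We omit $t$ for values at termination.

**Lemma 1 (Variance bound).** *Every policy that stops almost surely under $h$ satisfies $\mathbb E_h\Delta^2\le K\,\mathbb E_hC$, where $K=HB^2/\min_\sigma c_\sigma$. In particular, $\mathbb E_h\Delta\le\sqrt{K\,\mathbb E_hC}$.*

This is orthogonality of martingale increments (Appendix A.1).

### 4.2 A LOWER BOUND FOR EVERY POLICY

**Proposition 1 (Necessary cost).** *Every Bayes-$\delta$-correct policy has $\mathbb E_hC\ge F^\star-O(\sqrt L)$.*

When the answer is right, the realized counts meet the targets $r$ up to $\Delta$ and a term of mean at most one. Topping them up gives the bound (Appendix A.2).

### 4.3 ATTAINMENT AND THE LEADING COEFFICIENT

The source paper's policy has an integer pilot length $m\ge1$ and a slack $s\ge0$. A *check* stops and returns an action if that action has posterior probability at least $1-\delta$. After an initial check, the policy proceeds as follows.

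1. **Pilot.** Run $m$ cycles. Let $\widehat h$ maximize their likelihood, and let $\pi_{\rm p}$ be the posterior.
2. **Allocate.** Take a minimizer $x$ for $F_{\widehat h}(b)$ and run each $\sigma$ exactly $\lceil x_\sigma\rceil$ times, where
$$b_j=\Big[\log\frac{(H-1)\,\pi_{\rm p}(j)}{\delta\,\pi_{\rm p}(\widehat h)}\Big]_++s.$$
3. **Verify.** Check. After each failed check, run one cycle and check again.

The policy does not use $h$, $p_0$, or $\kappa$.

**Proposition 2 (Sufficient cost).** *This policy is Bayes-$\delta$-correct for every $\delta\in(0,1)$. If $m,s\le L$, then $\mathbb E_hC\le F^\star+O(m+s+L/m)$.*

At the last failed check, some alternative still lacks evidence. After a correct pilot, the batch has already purchased nearly enough information against that alternative. Further cycles can therefore be charged to $\Delta$ (Appendix A.3).

**Theorem 1 (Stable-episode optimality; Theorem 2 of the source paper).** *Under (1), every family of Bayes-$\delta$-correct policies satisfies*
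$$\liminf_{\delta\downarrow0}\mathbb E_hC/L\ge V_h(\kappa).$$
*The pilot–allocate–verify policy is Bayes-$\delta$-correct and has*
$$\mathbb E_hC=LV_h(\kappa)+o(L)$$
*whenever $m\to\infty$ and $m+s=o(L)$. This includes the original choice $m=\lceil L^{2/3}\rceil$, $s=L^{3/4}$.*

*Proof.* Substitute (4) into Propositions 1 and 2. □

## 5 DISCUSSION AND LIMITATIONS

Table 1 compares the two proofs. The main saving is in achievability, where we never estimate the probability that the batch fails or the tail of the stopping time.

Table 1: What each step requires. Both proofs use (3) and a change of measure.

| Step | Source paper, Appendices C.3–C.5 | This proof |
|---|---|---|
| Converse | Stopped chain rule, data processing, and binary relative entropy in three regimes of $\kappa(j)$ | Lemma 1 and $z\le e^z$ |
| Pilot error | Exponential tail bound | Lemma 1 and Markov's inequality |
| Batch failure | Conditional Hoeffding bound, using $s\gg\sqrt L$ | Not needed |
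| Fallback cost | Exponential tail bound, uniform over histories and summed over time | Lemma 1 |

Taking $m=\lceil\sqrt L\rceil$ and $s=0$ gives $\mathbb E_hC=F^\star+O(\sqrt L)$. This remainder is relative to $F^\star$, because (1) supplies no rate in (4). We do not identify a second-order coefficient; Liu and Song (2026) do so for uncontrolled multiple testing. Like the original theorem, ours assumes a fixed state, a correct model, and no query budget. It does not cover the source paper's rolling controller.

## 6 CONCLUSION

Missing information can be bought at a bounded unit price, and the amount missing because of noise is of square-root order. These two facts give both halves of stable-episode optimality.

## AI USE STATEMENT

An AI assistant wrote this note. The proofs have not been machine-checked or independently refereed.

## A COMPLETE PROOFS

### A.1 PROOF OF LEMMA 1

Let $\tau$ be the number of protocols run. The seed and the first $k-1$ outcomes determine whether $k\le\tau$ and, if so, determine $\sigma_k$. Given this information, the $k$th increment of the stopped process $\Lambda_j-D_j$ has mean zero and variance at most $B^2\mathbf 1\{k\le\tau\}$. The increments are thus orthogonal, so
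$$\mathbb E_h\big[(\Lambda_j(\tau\wedge n)-D_j(\tau\wedge n))^2\big]\le B^2\,\mathbb E_h\tau\le B^2\,\mathbb E_hC/\min_\sigma c_\sigma.$$
Sum over $j$ and let $n\to\infty$ using Fatou's lemma. The bound on $\mathbb E_h\Delta$ follows by Cauchy–Schwarz. □

### A.2 PROOF OF PROPOSITION 1: THE LOWER BOUND

We may assume $\mathbb E_hC\le F^\star$. Since $F^\star=O(L)$, Lemma 1 gives $\mathbb E_h\Delta=O(\sqrt L)$. Put
$$A=\{\widehat a=a^\star(h)\},\qquad W=\mathbf 1_A\sum_{j\in\mathrm{Alt}(h)}e^{r_j-\Lambda_j}.$$
A terminal history is $e^{-\Lambda_j}$ times as likely under $j$ as under $h$, because the policy's own choice probabilities cancel. Also, $A$ is an error under every $j\in\mathrm{Alt}(h)$. Hence (2) gives
$$\mathbb E_hW=\sum_{j\in\mathrm{Alt}(h)}\frac{\pi(j)}{\delta}\,\mathbb P_j(A)\le1,\qquad \mathbb P_h(A)\ge1-\frac{\delta}{p_0}.$$

On $A$, the inequality $z\le e^z$ yields $r_j\le\Lambda_j+W\le D_j+\Delta+W$ for all $j\in\mathrm{Alt}(h)$. The realized protocol counts meet the targets $D_j$ at cost $C$, so (3) gives
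$$F^\star\mathbf 1_A\le C+\frac{\bar c}{\gamma}(\Delta+W).$$
Taking expectations, $(1-\delta/p_0)F^\star\le\mathbb E_hC+O(\sqrt L)$. Finally, $\delta F^\star=O(1)$. □

### A.3 PROOF OF PROPOSITION 2: THE UPPER BOUND

**Correctness.** Under any state, endless cycling would drive that state's posterior to one, by $\gamma>0$ and the law of large numbers. So the policy stops almost surely. Its posterior error on stopping is at most $\delta$, and averaging gives (2).

For the cost bound, assume the initial check fails, since otherwise $C=0$. Cut verification off after at most $n$ cycles, so that the cost is bounded. Until the last line, $C$ and $\Delta$ refer to this truncated policy. No constant will depend on $n$.

**The pilot.** If $\widehat h\ne h$, the pilot ends with $\Lambda_{\widehat h}\le0$ and $D_{\widehat h}\ge\gamma m$, a discrepancy of at least $\gamma m$. Lemma 1, applied to the pilot alone, and Markov's inequality give $\mathbb P_h(\widehat h\ne h)\le K\bar c m/(\gamma m)^2$. Thus
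$$\eta=m+s+L\,\mathbf 1\{\widehat h\ne h\}\qquad\text{satisfies}\qquad\mathbb E_h\eta=O(m+s+L/m).$$

**The batch.** On every path,
$$\text{the batch costs at most }F^\star+O(\eta)\text{ and adds at least }r_j-O(\eta)\text{ to }D_j\text{ for each }j\in\mathrm{Alt}(h).\tag{5}$$
Indeed, rounding costs at most $\bar c$. The pilot moves each log odds by $O(m)$, so
$$b_j=[r_j-\log\pi(\widehat h)]_++O(m+s).$$
If $\widehat h=h$, this equals $[r_j]_++O(m+s)$, and (5) follows from (3) and feasibility of the batch. If $\widehat h\ne h$, then $\eta\ge L$. The targets are $O(L)$ by (1), so the batch costs $O(L)$ by (3) with $b'=0$, and it adds at least $0\ge r_j-L$ to $D_j$.

**The last failed check.** Let $T$ be the number of verification cycles. If $T\ge1$, the check before the last cycle failed. At that time $t$, some $j\in\mathrm{Alt}(h)$ had posterior mass above $\delta/H$. Its posterior odds against $h$ were at least as large, so
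$$\frac{\delta}{H}<\frac{\pi(j)}{\pi(h)}e^{-\Lambda_j(t)},\qquad\text{and hence}\qquad\Lambda_j(t)<r_j+\log\frac{H}{p_0}.$$
The last cycle adds at most $B|\Sigma|$ to $\Lambda_j$, and every cycle adds at least $\gamma$ to $D_j$. By (5), at termination,
$$r_j-O(\eta)+\gamma T\ \le\ D_j\ \le\ \Lambda_j+\Delta\ \le\ r_j+O(1)+\Delta.$$
Therefore $T=O(\eta+\Delta)$, which also holds if $T=0$. Adding the costs of the three stages gives, on every path,
$$C\le F^\star+O(\eta+\Delta).$$

**Expectation.** By Lemma 1, the finite number $y=\mathbb E_hC$ satisfies
$$y\le F^\star+O(m+s+L/m)+O(\sqrt y).$$
The first two terms are $O(L)$ and the last is at most $y/2+O(1)$, so $y=O(L)$. Substituting this back and using $\sqrt L\le m+L/m$ gives
$$y\le F^\star+O(m+s+L/m).$$
As $n\to\infty$, monotone convergence gives the same bound for the untruncated policy. □
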